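# Personalized Promotions under DAG-Based Logit Models: Local Influence and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

A retailer can summarize a customer's purchases by a directed acyclic graph (DAG) of revealed preferences, and predict her next purchase by conditioning a multinomial logit (MNL) model on that graph. We study which products to promote to her in order to maximize expected revenue under the exact conditional model.

We give a randomized polynomial-time approximation scheme. Its error is additive, at most $\varepsilon$ times the largest unit revenue. It allows a fixed number of latent classes and a limit on the number of promotions. The guarantee holds for every customer whose DAG has a bounded number of ancestors per node, such as a customer who has bought a bounded number of distinct products. It also holds on average over customers with arbitrarily long histories generated by the model, provided that the no-purchase option carries a fixed share of the MNL weight. For an arbitrary DAG there is one further error term: the probability that none of the options that are always offered is among her $d$ favorites, where $d$ is any constant chosen in advance. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the scheme cannot be made fully polynomial, even with two ancestors per node.

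The main tool holds for every DAG. If the upper tail of a product's utility is not steep, then conditioning on that tail, however rare it is, has only a bounded effect outside a bounded set of products.

**Key words**: choice models, promotions optimization, partial orders, approximation schemes, log-concavity

## 1. Introduction

Loyalty programs show a retailer which products each customer chose and which she passed over. They also let it send her discounts that nobody else receives. The operational question is which discounts to send. A coupon may move her to a more profitable brand, or it may subsidize a purchase that she would have made anyway.

Jagabathula and Vulcano (2018) and Jagabathula, Mitrofanov and Vulcano (2022) gave this question a Bayesian form. An MNL model describes rankings in the population, a DAG records what one customer has revealed, and her ranking is drawn from the MNL model conditioned on the DAG. The resulting probabilities are #P-hard to compute (Brightwell and Winkler 1991). The promotions in Jagabathula et al. (2022) are therefore chosen by a mixed-integer program built on approximate probabilities. This leaves open whether near-optimal promotions for the conditional model itself can be found efficiently.

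The conditional model can be sampled, so the revenue of a given offer is easy to estimate. The difficulty is the search among offers. Conditioning makes utilities dependent along an arbitrary graph. Each of many products may be an unlikely purchase, while together they account for most sales. For general distributions over rankings, dependence among such rare events rules out an approximation scheme. We show that the MNL model conditioned on a DAG has enough structure to avoid this obstruction.

### 1.1. Summary of Results and Contribution

All revenues below are measured relative to the largest unit revenue.

- *An approximation scheme.* For fixed $\varepsilon$ and $d$, and a fixed number of latent classes, we find in polynomial time an offer within $\varepsilon+\tau_d$ of the optimum. Here $\tau_d$ is the probability that none of the options that are always offered is among the customer's top $d$. The term $\tau_d$ disappears when each node has at most $d$ ancestors (Theorem 1).

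- *Near-optimal personalization for a customer base.* Suppose that histories are generated by the model and that the no-purchase option has a fixed share of the MNL weight. Then the scheme is within $\varepsilon$ of the best personalization policy. The histories may have any length and may result from adaptive offers (Corollary 1).

- *A matching negative result.* No algorithm runs in time polynomial in the input size and $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds with one class, no limit on promotions, and at most two ancestors per node (Theorem 2).

- *Local influence in every DAG.* We bound the effect of conditioning on a high utility for one product in terms of a single elasticity. The bound does not depend on the graph, the weights, or the rarity of the event (Proposition 2).

The exponent of the running time is very large, so the scheme is a result about complexity rather than a practical procedure. We do not settle whether $\tau_d$ can be removed for every DAG.

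### 1.2. Related Literature

Without a DAG, assortment optimization under the MNL model is solvable exactly (Talluri and van Ryzin 2004), also with a cardinality constraint (Rusmevichientong et al. 2010). The approximate purchase probabilities of Jagabathula and Vulcano (2018) have the form of a two-stage Luce model, whose unconstrained assortment problem was solved by Flores et al. (2017). Those probabilities differ from the conditional ones in general.

The closest algorithmic result is that of Bowers et al. (2025), who give a multiplicative approximation scheme for assortment optimization with arbitrary *independent* utilities. Like them, we guess information about the optimum and solve knapsack problems over additive statistics. Their analysis relies on independence, which a DAG destroys. At the other extreme, general distributions over rankings are hard to approximate within $n^{1-\varepsilon}$ (Aouad et al. 2018), and the problem stays hard with very short preference lists (Feldman et al. 2019). To our knowledge, no approximation scheme was known for the conditional model.

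Several of our tools are borrowed. The use of the FKG inequality for random linear extensions goes back to work such as Shepp (1982). Log-concavity of random utility models was exploited by Azari Soufiani et al. (2012). Our Poincaré inequality is an application of a theorem of Klartag (2013). Guessing the behavior of an optimum on a logarithmic sample, and replacing it one block at a time, are ideas from dense constraint satisfaction (Arora et al. 1999, Goldreich et al. 1998). The new ingredient is Proposition 2, which makes those ideas applicable to rare and dependent purchases.

## 2. Choice Model Description

### 2.1. Modeling Framework

There are $N$ nodes. Node $0$ is the no-purchase option, and every other node is a product at its regular price or at a promoted price. The customer has a DAG $D$ on the nodes. We write $k\succeq i$ if $k=i$ or $D$ has a directed path from $k$ to $i$. In the second case $k$ is an *ancestor* of $i$.

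Given weights $v_i>0$, the MNL (Plackett–Luce) model builds a ranking from the top, drawing each next node with probability proportional to its weight. The customer's ranking has this law conditioned on every node coming after its ancestors. With $L$ latent classes, she belongs to class $c$ with probability $\pi_c$ and then uses weights $v^c$.

The retailer has a set $F\ni0$ of *mandatory* nodes, a disjoint set $O$ of *optional* nodes, and a budget $b$. An offer $S$ is feasible if
$$F\subseteq S\subseteq F\cup O,\qquad |S\cap O|\le b.$$
The customer buys her top-ranked node in $S$. Node $i$ earns $r_i\in[0,1]$, where revenues are scaled so that the largest is $1$. Let $R(S)$ be the expected revenue, and let $\mathrm{OPT}$ be its maximum over feasible offers.

In the promotion problem, $F$ contains the regular versions of the available products and $O$ contains their promoted versions. A promoted version is an ancestor of the regular one, so adding it to $S$ is equivalent to replacing the regular one. The choice $F=\{0\}$ gives cardinality-constrained assortment optimization.

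### 2.2. Model Assumptions and Standard Facts

Weights, revenues and class probabilities are rational numbers written in binary. Fix one class. Its ranking is the increasing order of a random vector $T$ of *clocks*, with density proportional to $e^{-v\cdot T}$ on the cone
$$K=\{T\ge0:\ T_k\le T_i\text{ whenever }k\succeq i\}.$$
The utilities are $X_i=-\log T_i$. Put $\mu_i=\mathbb E T_i$. We use four standard facts.

**(F1)** Both $T$ and $X$ have log-concave densities. For a log-concave vector $Y$, its marginals are log-concave, and so is $y\mapsto\Pr(g(Y)>y)$ for any concave $g$ (Prékopa 1973).

**(F2)** The density of $T$ is log-supermodular, also after conditioning on a box $\{T\le t\}$. Hence increasing functions of $T$ are nonnegatively correlated under these laws (Karlin and Rinott 1980).

**(F3)** By log-concavity, $\Pr(T_i\ge\mu_i)\ge1/e$ (Lovász and Vempala 2007). With (F1), this gives $\Pr(T_i\le x\mu_i)\le x$ for $x>0$.

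**(F4)** The law of $T$, and the law of some of its coordinates given the others, can be sampled in polynomial time with any inverse-polynomial total variation error. The normalizing constant can be estimated to inverse-polynomial relative error (Lovász and Vempala 2006).

We treat samples as exact and absorb the sampling error into the failure probability. By (F4), posterior class probabilities can also be estimated when they are not given. Finally, by sampling we compute numbers
$$\ell_k\in[\mu_k/6,\ \mu_k/3],$$
which remain fixed throughout.

## 3. Theoretical Analysis of the Conditional Model

The results in this section hold for every DAG and all weights. Proofs are in the Appendix.

### 3.1. Few Nodes Exceed a Typical Maximum

**Proposition 1.** *For every Lipschitz function $g$, $\operatorname{Var}g(X)\le4\,\mathbb E|\nabla g(X)|^2$. Consequently, for every set $I$ of nodes, all thresholds $x_i$ and every $\delta>0$,*
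$$\Pr(X_i\le x_i\text{ for all }i\in I)\sum_{i\in I}\Pr(X_i\ge x_i+\delta)\le\frac4{\delta^2}.\tag{1}$$
*The same inequality holds with $\log T$ in place of $X$.*

### 3.2. Local Influence

For $t\in(0,\infty]^N$, define the *elasticity* of the box $\{T\le t\}$ by
$$\operatorname{el}(t)=\frac{d}{d\log u}\log\Pr(T\le ut)\Big|_{u=1}.$$
Since $K$ is a cone, a change of variables shows that $\Pr(T\le ut)$ is proportional to $u^N\int_{K\cap\{T\le t\}}e^{-u\,v\cdot T}dT$. Differentiating gives $\operatorname{el}(t)=N-v\cdot\mathbb E[T\mid T\le t]$. The case $t=\infty$ gives $N=v\cdot\mu$, and therefore
$$\operatorname{el}(t)=\sum_kv_k\big(\mu_k-\mathbb E[T_k\mid T\le t]\big).\tag{2}$$
By (F2), each term is nonnegative and $\operatorname{el}(t)$ is nonincreasing in $t$.

Fix a time $\theta>0$ and let $E_i=\{T_i\le\theta\}$. This event is the box with $t_k=\theta$ for $k\succeq i$ and $t_k=\infty$ otherwise. Define
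$$A_i=\{k\succeq i:\ \ell_k>\theta\}.$$
These are the nodes that $E_i$ forces well ahead of their usual times.

**Proposition 2.** *For every $s>0$ there are an integer $a$ and a constant $C\ge1$, depending only on $s$, with the following property. If $E_i$ has elasticity at most $s$, then $|A_i|\le a$, and every event $B$ determined by the clocks outside $A_i$ satisfies*
$$\Pr(B\mid E_i)\le\omega(\Pr(B)),\qquad\text{where }\omega(x)=Cx^{1/(2a+2)}.$$

Thus an unlikely event outside $A_i$ stays unlikely given $E_i$, even when $E_i$ is far rarer. The next lemma shows that the exceptional sets seldom matter. Given a set $I$ of nodes, call $i\in I$ *shadowed* if $A_i$ contains another node of $I$.

**Lemma 1.** *Suppose that each $E_i$, $i\in I$, has elasticity at most $s$ and probability at most $\eta$, and that $\sum_{i\in I}\Pr(E_i)\le M$. Then*
$$\sum_{i\text{ shadowed}}\Pr(E_i)\le\chi:=(2a+1)M\,\omega(\eta).$$

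### 3.3. Near Ties

For $\kappa>0$, let $G_\kappa(S)$ be the expected revenue when utility differences of at most $\kappa$ are resolved in the retailer's favor:
$$G_\kappa(S)=\mathbb E\max\Big\{r_i:\ i\in S,\ X_i\ge\max_{j\in S}X_j-\kappa\Big\}.$$
Let $\tau_d$ be the probability that no mandatory node is among the customer's top $d$ nodes. With several classes, both quantities are averaged with the weights $\pi_c$.

**Proposition 3.** *Every feasible offer satisfies $G_\kappa(S)-R(S)\le d(e^\kappa-1)+\tau_d$. If every node has at most $d$ ancestors, it also satisfies $G_\kappa(S)-R(S)\le(d+1)\kappa$.*

## 4. Optimization of Personalized Promotions

### 4.1. Main Results

**Theorem 1.** *Fix $\varepsilon>0$ and positive integers $d$ and $L$. There is a randomized polynomial-time algorithm that, for every instance with $L$ classes, returns a feasible offer $S$ with*
$$\mathbb E\,R(S)\ge\mathrm{OPT}-\varepsilon-\tau_d.$$
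*If every node has at most $d$ ancestors, then $\mathbb E\,R(S)\ge\mathrm{OPT}-\varepsilon$.*

For the population statement below, we say that histories are *generated by the model* in the following situation. Each customer draws a class, and then a ranking from that class's MNL law conditioned on a fixed DAG $D_0$ in which node $0$ is isolated. For example, $D_0$ may put each promoted version ahead of its regular version. She keeps this ranking. The retailer makes any finite number of offers, each depending only on her earlier choices and on independent randomness. Her DAG consists of $D_0$ and the arcs from each chosen node to the other nodes offered with it.

**Corollary 1.** *For fixed $\varepsilon$, $L$, $d$ and $\alpha>0$, the following are achievable in randomized polynomial time.*

*(i) Expected revenue at least $\mathrm{OPT}-\varepsilon$ for every customer who has bought at most $d$ distinct products, when her DAG is constructed as in Jagabathula et al. (2022).*

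*(ii) Expected revenue per customer within $\varepsilon$ of the best history-dependent policy for the next visit, when histories are generated by the model and $v_0^c\ge\alpha\sum_iv_i^c$ in each class. If $D_0$ has no arcs and $F$ is fixed in advance, it suffices that $\sum_{i\in F}v^c_i\ge\alpha\sum_iv_i^c$.*

When the optimal revenue is at least a fixed fraction of the largest unit revenue, these give $(1-\varepsilon)$-approximations.

**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm achieves $\mathbb E\,R(S)\ge\mathrm{OPT}-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. This holds even when $L=1$, $b=|O|$, and each node has at most two ancestors.*

The MNL structure is essential to Theorem 1, as a standard reduction shows. Take a cubic graph on $n$ vertices. Give each vertex $u$ an optional node of revenue $1/2$ and a mandatory node $u^+$ of revenue $1$. Draw uniformly from the lists $(u,u^+,0)$ for vertices and $(u,u',0)$ for edges. Then $\tau_3=0$, and the optimum is $(7n/2-\mathrm{vc})/(5n)$, where $\mathrm{vc}$ is the vertex cover number. Approximating it within a small constant is NP-hard (Alimonti and Kann 2000).

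Theorem 1 follows from Proposition 3 and the next result, which needs no assumption on the DAG.

**Theorem 3.** *For fixed $\varepsilon,\kappa>0$ and $L$, a randomized polynomial-time algorithm produces a list of feasible offers that, with probability at least $1-\varepsilon$, contains an offer $S$ with $G_\kappa(S)\ge\mathrm{OPT}-10\varepsilon$.*

The rest of this section describes that algorithm.

### 4.2. A Surrogate Objective

Assume that $1/\varepsilon\ge4$ is an integer, and round revenues down to multiples of $\varepsilon$. Set
$$U=\Big\lceil\frac{64}{\varepsilon\kappa^2}\Big\rceil,\quad
\delta=\min\Big\{\frac\kappa{16},\frac{\varepsilon^3\kappa}{24(U+1)}\Big\},\quad
M=\frac4{\varepsilon\delta^2}+1,\quad
s=\frac1\delta\log\frac{4M}\varepsilon.$$
Choose an integer $J\ge1$ with $4e^{2M}\le\varepsilon(J\delta)^2$, and take $a$ and $\omega$ from Proposition 2. Choose $\gamma\le1/4$, and then $\eta\le\gamma$, so small that
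$$16(LM+1)\,\omega(2\gamma)+8(LM/\gamma+1)\,\chi\le\varepsilon,\tag{3}$$
where $\chi$ is as in Lemma 1. All these constants depend only on $\varepsilon$, $\kappa$ and $L$.

Fix one class, a utility level $f$, and a revenue value $\bar r$. Put $\theta=e^{-f}$, $q_i(x)=\Pr(X_i\ge x)$ and $h=\varepsilon/(3N)$. Polynomially many samples give the following statistics with high probability.

- The *mass* $w_i$ is a positive multiple of $h$ with $q_i(f)\le w_i\le q_i(f)+3h$.
- To define the *support* $u_i$, take a nonnegative multiple $\hat u_i$ of $h$ with $\hat u_i\le q_i(f-\kappa/4)\le\hat u_i+3h$. If $r_i\ne\bar r$, set $u_i=0$. Otherwise set $u_i=U$ when $\hat u_i\ge1-2\varepsilon$, and $u_i=\hat u_i$ when not.
- Node $i$ is *active* if an estimate of $q_i(f+\delta)$, accurate to $\varepsilon h/(4M)$, is at least $\varepsilon w_i/(2M)$. An active node is *light* if $w_i\le\eta$, and *heavy* otherwise.

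An inactive node has $q_i(f+\delta)\le\varepsilon w_i/M$. An active node has $q_i(f+\delta)\ge\varepsilon q_i(f)/(4M)$. Since elasticity grows as the box shrinks, the event $E_i=\{X_i\ge f\}$ of an active node has elasticity at most $s$.

Each active $i\in S$ with $X_i\ge f$ receives the *label* $(\lfloor(X_i-f)/\delta\rfloor,r_i)$. The first entry is its *level*, which is capped at $J$ for light nodes. A default label $(0,\bar r)$ is always present. Let $\Phi(S)$ be the expected revenue entry of the lexicographically largest label.

Write $w(S)$ and $u(S)$ for sums over $S$. Call $S$ *admissible* if $w(S)\le M$ and either $\bar r=0$ or $u(S)\ge U$.

**Lemma 2.** *(a) Every admissible offer satisfies $G_\kappa(S)\ge\Phi(S)-4\varepsilon$.*

*(b) For every offer $S^*$ there is a pair $(f,\bar r)$ for which $S^*$ is admissible and $\Phi(S^*)\ge R(S^*)-4\varepsilon$. The level $f$ can be taken among the multiples of $\delta$ within $\log(24N/\varepsilon)+2\delta$ of some $-\log\ell_i$.*

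### 4.3. Linearization

The next lemma says that a set of small mass contributes almost additively to $\Phi$. Its coefficients can be found in a short list without knowing the rest of the offer. The *light mass* of a set is the total mass of its light nodes.

**Lemma 3.** *Fix a constant $\beta>0$. Given a set $H$ of heavy nodes, a randomized polynomial-time procedure outputs a list of vectors $\hat\Delta$ with the following property. For each fixed set $S_0$ whose heavy nodes are exactly $H$, with probability at least $1-\beta$ some listed vector satisfies*
$$\Big|\Phi(S_0\cup Q)-\Phi(S_0)-\sum_{i\in Q}\hat\Delta_i\Big|\le8\gamma\,\omega(2\gamma)+4\chi\tag{4}$$
*simultaneously for all sets $Q$ that are disjoint from $S_0$, contain no heavy node, have light mass at most $2\gamma$, and satisfy $w(S_0\cup Q)\le M$.*

### 4.4. The Algorithm

Each class has its own pair $(f,\bar r)$, its own statistics and its own surrogate $\Phi_c$. The *profile* of a set consists of its number of optional nodes and, for each class, its mass, light mass and support. There are polynomially many profiles. Below, "guess" means "try every possibility."

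1. Guess $(f,\bar r)$ for each class. Guess a set $P$ of at most $LM/\eta$ nodes, each heavy in some class.
2. List the nodes of $F\cup O$ that are heavy in no class. Guess a division of this list into at most $LM/\gamma+1$ consecutive blocks, and guess a profile for each block.
3. Process the blocks in order. For each class, run Lemma 3 with fresh samples and with $H$ the nodes of $P$ that are heavy in that class, and guess a listed vector $\hat\Delta^c$. By dynamic programming, find a subset $Q$ of the block that contains the block's mandatory nodes, has the guessed profile, and maximizes $\sum_{i\in Q}\sum_c\pi_c\hat\Delta_i^c$.
4. Output the union of $P$ and the chosen subsets if it is feasible.

The tree of guesses has constant depth and polynomial branching, so the running time is polynomial.

## 5. Conclusion

Conditioning an MNL model on a purchase history makes exact probabilities intractable and utilities dependent. The dependence is nevertheless local enough for near-optimal promotions to be computed in polynomial time. This holds for each customer with few distinct purchases. It also holds on average for model-generated histories of any length, when the no-purchase option has a fixed share of the weight.

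Two questions remain. One is whether the term $\tau_d$ can be removed for every DAG, which would require handling competition at arbitrarily small utility differences. The other is whether the running time can be made practical.

## References

Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237:123–134.

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Oper. Res.* 66(6):1661–1669.

Arora S, Karger D, Karpinski M (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58(1):193–210.

Azari Soufiani H, Parkes DC, Xia L (2012) Random utility theory for social choice. arXiv:1211.2476.

Bowers R, Garbea M, Pountourakis E, Taggart S (2025) Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more. arXiv:2506.20030.

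Brightwell G, Winkler P (1991) Counting linear extensions. *Order* 8:225–242.

Feldman J, Paul A, Topaloglu H (2019) Assortment optimization with small consideration sets. *Oper. Res.* 67(5):1283–1299.

Flores A, Berbeglia G, Van Hentenryck P (2017) Assortment and price optimization under the two-stage Luce model. Preprint.

Goldreich O, Goldwasser S, Ron D (1998) Property testing and its connection to learning and approximation. *J. ACM* 45(4):653–750.

Jagabathula S, Mitrofanov D, Vulcano G (2022) Personalized retail promotions through a directed acyclic graph–based representation of customer preferences. *Oper. Res.* 70(2):641–665. Earlier version: Customized individual promotions: Model, optimization, and prediction.

Jagabathula S, Vulcano G (2018) A partial-order-based model to estimate individual preferences using panel data. *Management Sci.* 64(4):1609–1628.

Karlin S, Rinott Y (1980) Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10:467–498.

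Klartag B (2013) Poincaré inequalities and moment maps. *Ann. Fac. Sci. Toulouse Math.* 22(1):1–41. arXiv:1104.2791.

Lovász L, Vempala S (2006) Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *Proc. 47th IEEE FOCS*, 57–68.

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30(3):307–358.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34:335–343.

Rusmevichientong P, Shen ZJM, Shmoys DB (2010) Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Oper. Res.* 58(6):1666–1680.

Shepp LA (1982) The XYZ conjecture and the FKG inequality. *Ann. Probab.* 10(3):824–827.

Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. *Management Sci.* 50(1):15–33.

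## APPENDIX

### A1. Analysis of the Conditional Model

**Proof of Proposition 1.** Klartag (2013, Theorem 1.1 with $k=2$) proves the following. If $T$ has density $e^{-\varphi}$ on the positive orthant, where $\varphi$ may take the value $+\infty$, and $y\mapsto\varphi(y_1^2,\dots,y_N^2)$ is convex, then locally Lipschitz integrable functions satisfy
$$\operatorname{Var}\psi(T)\le4\,\mathbb E\sum_iT_i^2(\partial_i\psi(T))^2.$$
In our case $\varphi(y_1^2,\dots,y_N^2)$ equals $\sum_iv_iy_i^2$ plus a constant on $K$, and $+\infty$ elsewhere. This is convex. Substituting $X=-\log T$ gives the first claim.

Now take $g=\big(\sum_{i\in I}(X_i-x_i)_+^2\big)^{1/2}$, which is 1-Lipschitz. By Cauchy–Schwarz, $(\mathbb Eg)^2\le\Pr(g>0)\,\mathbb Eg^2$. Hence
$$4\ge\operatorname{Var}g\ge\Pr(g=0)\,\mathbb Eg^2\ge\Pr(g=0)\,\delta^2\sum_{i\in I}\Pr(X_i\ge x_i+\delta).$$
The same argument applies to $-X$. $\square$

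**Proof of Proposition 2.** Write $A=A_i$ and $E_i=\{T\le t\}$. Put $t'_k=\max(t_k,\ell_k)$ and $E'=\{T\le t'\}$. The vectors $t$ and $t'$ differ exactly on $A$.

*Step 1: $E'$ is not rare.* Let $Y=\max_{k\succeq i}T_k/t'_k$. For $u\ge1$, the box $\{Y\le u\}$ contains $E_i$, so its elasticity is at most $s$. Therefore
$$\Pr(Y\le u_1)\ge(u_1/u_2)^s\Pr(Y\le u_2)\qquad(1\le u_1\le u_2).\tag{5}$$
Let $m$ be the median of $Y$, and suppose that $m\ge2e$. By (5), $\Pr(Y\le m/2e)\ge(2e)^{-s}/2$. Let $S_k(u)=\Pr(T_k\ge ut'_k)$. Applying (1) to $\log T$ with $\delta=1$ gives
$$\sum_{k\succeq i}S_k(m/2)\le8(2e)^s.$$
Each $S_k$ is log-concave with $S_k(0)=1$, so $S_k(m)\le S_k(m/2)^2$. Since $\mu_k\le6t'_k$, Markov's inequality gives $S_k(m/2)\le12/m$. Thus
$$\frac12\le\sum_{k\succeq i}S_k(m)\le\frac{96(2e)^s}m.$$
In all cases, then, $m\le m_0:=192(2e)^s$. By (5),
$$\Pr(E')\ge p:=m_0^{-s}/2.$$

*Step 2: $A$ is small.* On $E'$ we have $T_k\le\ell_k$ for all $k\in A$. By (F3), $\Pr(T_k\ge e\ell_k)\ge1/e$. Hence (1), applied to $\log T$, gives $|A|\le a:=\lceil4e/p\rceil$. Also, (2) gives
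$$s\ge\sum_{k\in A}v_k(\mu_k-\theta)\ge\sum_{k\in A}v_k\ell_k.\tag{6}$$

*Step 3: comparison of marginals.* If $A$ is empty, then $E_i=E'$ and $\Pr(B\mid E_i)\le\Pr(B)/p$. If $A$ contains every node, the claim is trivial. Otherwise let $j=|A|$, and let $z$ denote the clocks outside $A$.

The convex sets $K\cap E_i$ and $K\cap E'$ have the same projection $\Omega$ onto the $z$-coordinates. Indeed, the first is contained in the second. Conversely, if $T\in K\cap E'$, then the coordinatewise minimum of $T$ and $t$ lies in $K\cap E_i$ and agrees with $T$ outside $A$.

Let $g(z)^j$ and $g'(z)^j$ be the $j$-dimensional volumes of the fibers of these two sets over $z$. By the Brunn–Minkowski inequality, $g$ and $g'$ are concave on $\Omega$. They are bounded, and positive in its interior. Let $\nu$ be the log-concave probability measure on $\Omega$ with density proportional to $\exp(-\sum_{k\notin A}v_kz_k)$.

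By (6), the factor $\exp(-\sum_{k\in A}v_kT_k)$ lies in $[e^{-s},1]$ on both sets. Consequently, with densities taken with respect to $\nu$:

- the density of $z$ given $E_i$ is at most $e^sg^j/\int g^jd\nu$;
- the density of $z$ given $E'$ is at least $e^{-s}(g')^j/\int(g')^jd\nu$.

Let $\psi$ be $g$ or $g'$, and put $m_\psi=\sup\{y:\nu(\psi>y)\ge1/2\}$. The function $y\mapsto\nu(\psi>y)$ is log-concave and equals $1$ at zero. Hence
$$\nu(\psi\le xm_\psi)\le1-2^{-x}\le x\quad(0<x<1),\qquad\nu(\psi>xm_\psi)\le2^{-x}\quad(x>1).$$
In particular, $\int\psi^kd\nu$ is within a factor depending only on $k$ of $m_\psi^k$.

Below, $C_1$ and $c_1$ are positive constants depending only on $s$. By Cauchy–Schwarz,
$$\Pr(B\mid E_i)\le C_1\nu(B)^{1/2}.$$
With $x=\nu(B)/2$, the set $B\cap\{g'>xm_{g'}\}$ has $\nu$-measure at least $x$. Therefore
$$\Pr(B)\ge p\Pr(B\mid E')\ge c_1x^{j+1}.$$
Combining the last two displays and using $j\le a$ proves the claim. $\square$

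**Proof of Lemma 1.** Write $q_i=\Pr(E_i)$. For $k\in I$, let $I_k=\{i\in I\setminus\{k\}:k\in A_i\}$ and $B_k=\bigcup_{i\in I_k}E_i$. The node $k$ is an ancestor of each $i\in I_k$. Thus $B_k\subseteq E_k$, and $B_k$ is determined by clocks outside $A_k$. Proposition 2 gives
$$\Pr(B_k)=q_k\Pr(B_k\mid E_k)\le q_k\,\omega(\eta).$$

Say that $i\in I_k$ *leads* if $E_i$ occurs and no $E_j$ with $j\in I_k\setminus(A_i\cup\{i\})$ occurs. At most $a+1$ nodes lead at once, and none leads outside $B_k$. The union of those $E_j$ is determined outside $A_i$ and has probability at most $\eta$. So the probability that $E_i$ occurs without $i$ leading is at most $q_i\,\omega(\eta)$. Hence
$$\sum_{i\in I_k}q_i\le(a+1)q_k\,\omega(\eta)+\omega(\eta)\sum_{i\in I_k}q_i.$$
Sum over $k$. Each shadowed node lies in at least one set $I_k$, and each node lies in at most $a$ of them. $\square$

**Proof of Proposition 3.** It suffices to treat one class. The difference $G_\kappa(S)-R(S)$ is at most the probability that the two largest utilities in $S$ are within $\kappa$.

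For the first bound, condition on the ranking. The gaps between successive clocks are then $\xi_j/V_j$. Here the $\xi_j$ are independent standard exponentials, and $V_1>V_2>\cdots$ are the total weights not yet ranked. Conditioning on $D$ does not affect this description, because consistency with $D$ depends only on the ranking.

Except with probability $\tau_d$, the purchased node has a position $k\le d$. If $k=N$ there is no near tie. Otherwise its clock is at most $(\xi_1+\dots+\xi_k)/V_k$, and the next gap is at least $\xi_{k+1}/V_k$. A near tie therefore requires
$$\xi_{k+1}\le(e^\kappa-1)(\xi_1+\dots+\xi_k),$$
which has probability at most $k(e^\kappa-1)$.

For the second bound, consider the region of $K$ in which $i$ is purchased. If it has positive volume, then $S$ contains no ancestor of $i$. Multiply $T_k$ by $e^{-\kappa}$ for all $k\succeq i$. This maps the region injectively into the part of $K$ where $i$ wins by more than $\kappa$. The density does not decrease, and the Jacobian is at least $e^{-(d+1)\kappa}$. Summing over $i$, there is no near tie with probability at least $e^{-(d+1)\kappa}\ge1-(d+1)\kappa$. $\square$

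### A2. Optimization of Personalized Promotions

**Proof of Lemma 2.** Suppose that $w(S)\le M$. Call an outcome *regular* if no inactive node of $S$ reaches $f+\delta$ and no light node of $S$ reaches $f+J\delta$.

The first condition fails with probability at most $\varepsilon w(S)/M\le\varepsilon$. By (F2), all light nodes of $S$ are below $f$ with probability at least $\prod(1-q_i(f))\ge e^{-2M}$, where the product is over those nodes. By (1), the second condition then fails with probability at most $4e^{2M}/(J\delta)^2\le\varepsilon$. So the outcome is regular with probability at least $1-2\varepsilon$.

*(a)* Suppose that $\bar r>0$. We claim that, with probability at least $1-2\varepsilon$, some node of $S$ with revenue $\bar r$ has utility at least $f-\kappa/2$. This is immediate if one such node has $\hat u_i\ge1-2\varepsilon$. Otherwise the probabilities $q_i(f-\kappa/4)$ of these nodes sum to at least $U$, and (1) bounds the failure probability by $64/(\kappa^2U)\le\varepsilon$.

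In a regular outcome whose largest label has level $j$, all utilities in $S$ are below $f+(j+1)\delta$. If this label belongs to a node, that node is within $\delta$ of the maximum. If it is the default label and $\bar r>0$, the node from the claim is within $\delta+\kappa/2\le\kappa$ of the maximum. This proves (a).

*(b)* Let $Z=\max_{i\in S^*}X_i$, and define $x_0$ by $\Pr(Z\le x_0)=\varepsilon$. Take a multiple $f$ of $\delta$ in $[x_0+\delta,x_0+2\delta]$.

By (F3) and Markov's inequality, with probability at least $1-\varepsilon/2$ every node satisfies $|X_i+\log\ell_i|\le\log(24N/\varepsilon)$. So $x_0$ is within this distance of $\max_{i\in S^*}(-\log\ell_i)$, and $f$ is in the stated range. By (1), $w(S^*)\le4/(\varepsilon\delta^2)+3hN\le M$.

Let $\bar r$ be the largest revenue value $r$ such that, with probability at least $\varepsilon^2$, the purchase earns $r$ and $Z\in(x_0,x_0+3\delta]$. If there is none, set $\bar r=0$.

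Consider a regular outcome with $Z>x_0$. If $Z\ge f+\delta$, the purchased node is active and has the highest level. The largest label then earns at least as much as the purchase. If $Z<f+\delta$, all levels are zero and the largest label earns at least $\bar r$. The event that $x_0<Z<f+\delta$ and the purchase earns more than $\bar r$ has probability at most $\varepsilon^{-1}\varepsilon^2$. Altogether, $\Phi(S^*)\ge R(S^*)-4\varepsilon$.

It remains to show that $u(S^*)\ge U$ when $\bar r>0$. Let $I$ be the nodes of $S^*$ with revenue $\bar r$, and let $\Psi$ be the distribution function of $\max_{i\in I}X_i$. It is log-concave by (F1). The choice of $\bar r$ gives $\Psi(x_0+3\delta)-\Psi(x_0)\ge\varepsilon^2$, and so $\Psi(x_0)\le(1-\varepsilon^2)\Psi(x_0+3\delta)$. Since $f-\kappa/4\le x_0-\kappa/8$, log-concavity and (F2) yield
$$\prod_{i\in I}\big(1-q_i(f-\kappa/4)\big)\le\Psi(f-\kappa/4)\le\exp\Big(-\frac{\varepsilon^2\kappa}{24\delta}\Big).$$
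If some $q_i(f-\kappa/4)$ with $i\in I$ is at least $1-\varepsilon$, then $u_i=U$. Otherwise we use $1-q\ge e^{-q/\varepsilon}$ for $q\le1-\varepsilon$ to obtain
$$\sum_{i\in I}q_i(f-\kappa/4)\ge\frac{\varepsilon^3\kappa}{24\delta}\ge U+1.$$
Rounding loses at most $3hN\le1$, so $u(S^*)\ge U$. $\square$

**Proof of Lemma 3.** Write $q_i=q_i(f)$. Let $Y(X)$ be the largest among the default label and the labels of the light nodes of $S_0$. It takes values in a known set of at most $(J+1)(1/\varepsilon+1)$ labels.

For a light node $i$ and a label $y$, let $\psi_i(X,y)$ be the change in the revenue of the largest label when the label of $i$, if any, is added to $y$ and the labels of $H$. This function is known to the algorithm, and $|\psi_i|\le\mathbf 1_{E_i}$. Put $\Delta_i=\mathbb E\psi_i(X,Y(X))$. For nodes that are not light, put $\Delta_i=\hat\Delta_i=0$.

Fix $Q$ as in the statement, and let $Q'$ be its light nodes. We apply Lemma 1 to the set of all light nodes of $S_0\cup Q$.

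*Additivity.* Let $n_Q$ count the events $E_i$, $i\in Q'$, that occur. The change in revenue caused by adding $Q$ equals $\sum_{i\in Q'}\psi_i(X,Y(X))$ when $n_Q\le1$. Otherwise the two differ by at most $1+n_Q\le2n_Q$.

If $i\in Q'$ is not shadowed, the union of the other events $E_k$, $k\in Q'$, is determined outside $A_i$. This union has probability at most $2\gamma$. Proposition 2 and Lemma 1 therefore give
$$\Big|\Phi(S_0\cup Q)-\Phi(S_0)-\sum_{i\in Q}\Delta_i\Big|
\le2\sum_{i\in Q'}\Pr\Big(E_i\cap\bigcup_{k\in Q'\setminus\{i\}}E_k\Big)
\le4\gamma\,\omega(2\gamma)+2\chi.\tag{7}$$

*A bounded estimator.* Let $X_{-A_i}$ denote the utilities outside $A_i$, and define
$$\xi_i=\Pr(E_i\mid X_{-A_i}),\qquad W_i(X,y)=\mathbb E[\psi_i(X,y)\mid X_{-A_i}].$$
Then $|W_i|\le\xi_i$. Let $\bar W_i$ be $W_i$ truncated to $[-w_i/\gamma,w_i/\gamma]$.

Since $\mathbb E\xi_i=q_i$, the event $\{\xi_i>q_i/\gamma\}$ has probability at most $\gamma$. It is determined outside $A_i$. So the expected truncation error is at most
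$$\mathbb E\big[\xi_i\mathbf 1\{\xi_i>q_i/\gamma\}\big]=q_i\Pr(\xi_i>q_i/\gamma\mid E_i)\le q_i\,\omega(\gamma).$$

If $i\in Q'$ is not shadowed, then $Y$ is determined outside $A_i$, and so $\Delta_i=\mathbb EW_i(X,Y(X))$. If $i$ is shadowed, both $\Delta_i$ and $\mathbb E\bar W_i(X,Y(X))$ have absolute value at most $q_i$. Hence
$$\sum_{i\in Q'}\big|\Delta_i-\mathbb E\bar W_i(X,Y(X))\big|\le2\gamma\,\omega(\gamma)+2\chi.\tag{8}$$

*The list.* Draw $m=\lceil2\gamma^{-4}\log(4N/\beta)\rceil$ independent samples $X^1,\dots,X^m$. By conditional sampling, estimate every value $\bar W_i(X^j,y)$ to within $\gamma h\le\gamma w_i$. This takes polynomial time and can be made to fail with probability at most $\beta/2$.

For each sequence of labels $(y_1,\dots,y_m)$, list the vector whose entry at a light node $i$ is the estimate of $m^{-1}\sum_j\bar W_i(X^j,y_j)$. Since $m=O(\log N)$, the list has polynomial size.

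One of these sequences is $y_j=Y(X^j)$. For it, Hoeffding's inequality and a union bound show that, with total failure probability at most $\beta$,
$$\big|\hat\Delta_i-\mathbb E\bar W_i(X,Y(X))\big|\le2\gamma w_i\quad\text{for all light }i.$$
This event does not depend on $Q$. Summed over $Q'$, these errors are at most $4\gamma^2\le2\gamma\,\omega(2\gamma)$. Adding (7) and (8) gives (4). $\square$

**Proof of Theorem 3.** Let $S^*$ be optimal for the rounded revenues. We follow one branch of the algorithm.

In each class, take the pair $(f,\bar r)$ of Lemma 2(b). Let $P$ be the nodes of $S^*$ that are heavy in some class. Admissibility gives $|P|\le LM/\eta$.

Scan the list of Step 2, and close a block as soon as its intersection with $S^*$ has light mass at least $\gamma$ in some class. There are at most $LM/\gamma+1$ blocks. Each intersection has light mass at most $\gamma+\eta\le2\gamma$ in every class. Guess these blocks and the profiles of their intersections with $S^*$.

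Let $S^t$ consist of $P$, the algorithm's choices in the first $t$ blocks, and the nodes of $S^*$ in the remaining blocks. Thus $S^0=S^*$. Every $S^t$ has the same profile and the same heavy nodes as $S^*$. It is therefore feasible, and admissible in every class.

At block $t$, let $S_0$ be $S^{t-1}$ with that block removed. It is independent of the samples drawn for this block. Follow the guess of the vectors supplied by Lemma 3 for $S_0$. The part of $S^*$ in the block is a feasible choice for the dynamic program. Applying (4) to it and to the chosen subset gives
$$\sum_c\pi_c\Phi_c(S^t)\ge\sum_c\pi_c\Phi_c(S^{t-1})-16\gamma\,\omega(2\gamma)-8\chi.$$
By (3), the total loss over all blocks is at most $\varepsilon$.

Rounding the revenues loses $\varepsilon$, and the two parts of Lemma 2 lose $4\varepsilon$ each. The final offer therefore has $G_\kappa\ge\mathrm{OPT}-10\varepsilon$.

Only a constant number of calls to Lemma 3 occur on this branch. A small enough constant $\beta$, and enough samples for the initial statistics, make the total failure probability at most $\varepsilon$. $\square$

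**Proof of Theorem 1.** Choose $\kappa$ so that $(d+1)(e^\kappa-1)\le\varepsilon$. Run the algorithm of Theorem 3 and add $F$ to its list. Estimate $R$ for every listed offer to within $\varepsilon$, with total failure probability at most $\varepsilon$, and return the best.

By Proposition 3, the expected revenue is at least $\mathrm{OPT}-15\varepsilon-\tau_d$. The last term is absent when each node has at most $d$ ancestors. Rescale $\varepsilon$. $\square$

**Proof of Corollary 1.** *(i)* In the construction of Jagabathula et al. (2022), each product has two versions. Every arc either leaves a version of a purchased product or joins a promoted version to its own regular version. Each node therefore has at most $2d+1$ ancestors, and Theorem 1 applies.

*(ii)* Given the class and the ranking, the probability of an observed history is the indicator of consistency with $D$, times a factor that depends only on the history. The posterior is thus the model of Section 2.1, with updated class probabilities, and the best policy earns $\mathbb E\,\mathrm{OPT}$.

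By the tower property, $\mathbb E\tau_d$ is at most the prior probability that node $0$ is outside the top $d$. Under the prior, within each class, $T_0$ is an independent exponential clock. Given the order of the other nodes, their successive gaps are independent exponentials with rates at most $\sum_{i\ne0}v_i$. At each step, node $0$ therefore comes next with probability at least $\alpha$. Hence $\mathbb E\tau_d\le(1-\alpha)^d$.

If $D_0$ has no arcs and $F$ is fixed, the same bound follows directly with $F$ in place of node $0$. Choose $d$ with $(1-\alpha)^d\le\varepsilon$, apply Theorem 1, and rescale $\varepsilon$. $\square$

### A3. Hardness

**Proof of Theorem 2.** It is NP-hard to decide whether a graph on $2k$ vertices has a clique of size $k$. Given such a graph, let $\rho=k^{-C}$ for a large constant $C$. We write $\tilde O(\cdot)$ to hide polynomial factors in $k$ that do not depend on $C$.

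The *base* nodes are:

- node $0$, with weight $1$ and revenue $0$;
- a mandatory node with weight $1$ and revenue $\rho$;
- an optional node $z$ with weight $1$, revenue $0$ and an arc $z\to0$;
- an optional node for each vertex, with weight $1/k$ and revenue $23\rho/37$.

The *small* nodes are all mandatory and have revenue $1$:

- for each edge, a node of weight $\rho^2$ with arcs from its two endpoints;
- for each optional node, a regular version of weight $\rho^4$ with an arc from that node.

Every node has at most two ancestors.

First condition only on $z\to0$. Then $T_z$ is exponential with rate $2$, and $T_0-T_z$ is independent of it and exponential with rate $1$. The other clocks are independent exponentials.

Call a small node *early* if it precedes some base node. Some small node is early with probability $\tilde O(\rho^2)$. The event that two are early, or that a regular version is early, has probability $\tilde O(\rho^4)$. If none is early, all the remaining arcs are respected.

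After conditioning on all arcs, the revenue from base nodes thus differs by $\tilde O(\rho^3)$ from its value without the small nodes. The small nodes earn $\tilde O(\rho^2)$ in total.

Suppose that $z$ is not offered and that $xk$ vertices are offered, where $0\le x\le2$. Without the small nodes, the revenue is
$$\rho\,\frac{1+23x/37}{1+x}\Big(1-\frac2{(x+2)(x+3)}\Big)=\frac\rho{37}\Big(25-\frac{2(x-1)^2}{(x+2)(x+3)}\Big).$$
If $z$ is offered, it is $\rho(1+23x/37)/(3+x)\le23\rho/37$. Any offer other than exactly $k$ vertices without $z$ therefore loses $\Omega(\rho/k^2)$ in base revenue. For large $C$ this exceeds all contributions of the small nodes.

Now offer exactly $k$ vertices and not $z$. An edge node is never bought if one of its endpoints is offered. If neither endpoint $u,u'$ is offered, it is bought with probability $\rho^2g_k+\tilde O(\rho^4)$, where
$$g_k=\mathbb E\big(T_{\min}-\max(T_u,T_{u'})\big)_+.$$
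Here $T_{\min}$ is the first offered base clock, and the expectation is conditioned only on $z\to0$. By symmetry, $g_k$ depends only on $k$. It is $\Omega(k^{-2})$, as is seen from the event $T_u,T_{u'}\le1$ and $T_{\min}\ge2$. Therefore
$$R(S)=\frac{25\rho}{37}+\rho^2g_k\cdot\#\{\text{edges among the }k\text{ unoffered vertices}\}+\tilde O(\rho^3).$$

For large $C$, every offer within $\rho^3$ of the optimum leaves unoffered a set of $k$ vertices spanning the maximum number of edges. This decides the clique problem. An algorithm with expected error $\varepsilon=\rho^3/3$ finds such an offer with probability at least $2/3$, and $1/\varepsilon$ is polynomial in $k$. $\square$
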